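# Fair Division of Additive Mixed Manna: Maximin Shares at a Constant Exchange Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study indivisible items for which agents have additive utilities of arbitrary signs. In this model, no positive fraction of the maximin share (MMS) can be guaranteed. We therefore evaluate the share at an *exchange rate* $K$, so that $K$ units of goods are needed to offset one unit of bads. With only goods or only bads, this leaves the share unchanged. Our main result is a reduction. Any MMS ratios that can be guaranteed for goods and for bads can be guaranteed for mixed manna, up to $\varepsilon$, at rate $K=O(1/\varepsilon^2)$ and together with Pareto-optimality (PO). The rate does not depend on the numbers of agents and items. At rate $3$, we obtain the ratios $2/3$ and $3/2$. We also prove that an EF1 and PO allocation exists whenever some allocation gives every agent non-negative utility. Finally, EF1$^3$ and PO are incompatible, which answers a question of Aleksandrov and Walsh.

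## 1 Introduction

A mixed manna contains items that agents like and items that they dislike. Aleksandrov and Walsh [2] proposed to judge its division *by parts*. Their property EF1$^3$ asks for envy-freeness up to one item (EF1) on the goods, on the bads and on all items. They combined it with Pareto-optimality (PO) for absolute identical utilities and for ternary utilities, and did the same for envy-freeness up to any item (EFX). Both combinations were left open for general additive utilities.

Neither is possible in general. EFX allocations may not exist [14], and we give a small example in which EF1$^3$ excludes PO. The underlying question remains: *which guarantees for goods and for bads can be carried over to their mixture without losing efficiency?*

We study this question mainly for the maximin share (MMS) [9]. Constant approximations of this share are known for goods and for bads. For mixed manna, however, Kulkarni, Mehta and Taki [18] showed that no positive fraction of it can be guaranteed. The difficulty is that a share can be a tiny difference between a large amount of goods and a large amount of bads.

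We therefore count bads $K$ times as heavily as goods when an agent computes her share, and write MMS$_K$ for the resulting guarantee. The bundle that she receives is still evaluated with her true utilities. We prove three theorems, each for additive utilities and any number of agents.

1. **A reduction to the two parts (Theorem 1).** Suppose that the ratio $\alpha$ can always be achieved for goods and the ratio $\beta$ for bads. Then every mixed manna has an $(\alpha-\varepsilon,\beta+\varepsilon)$-MMS$_K$ and PO allocation, where $K=O(1/\varepsilon^2)$. For instance, we may take $\alpha=7/9$ and $\beta=13/11$. No rate permits better ratios than the optimal ones for goods and for bads.
2. **A small rate (Theorem 2).** Every mixed manna has a $(2/3,3/2)$-MMS$_3$ and PO allocation.
3. **EF1 and PO (Theorem 3).** If some allocation gives every agent non-negative utility, then some such allocation is EF1 and PO.

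Sections 2, 3 and 4 contain related work, definitions and motivation. Sections 5, 6 and 7 prove the three theorems. Section 8 summarises the results and their limits.

## 2 Related work

Exact MMS allocations may not exist for goods [19] or for bads [5]. For goods, the ratio $3/4$ can be achieved in polynomial time [12], and Huang and Zhou [17] proved existence for $7/9$. For bads, Huang and Lu [15] proved existence for $11/9$, and Huang and Segal-Halevi [16] for $13/11$.

The closest work on mixed manna is [18]. Besides the impossibility above, it gives an approximation scheme for the best ratio attainable in a given problem, assuming a constant number of agents and a gap between the total utilities of goods and bads. Exact MMS allocations are known in special domains, e.g. with one type of good and one type of bad [11]. We relax the share instead, and obtain guarantees for all additive problems.

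EF1 and PO allocations exist for goods [10], for bads [21] and for mixed manna with two agents [3]. Barman and Verma [7] combine PO with a different relaxation of envy-freeness. Recent papers [20, 22] list EF1 and PO for general mixed manna as open. Maximising the Nash welfare does not ensure EF1 in every mixed problem [1]. Our Theorem 3 is an indivisible counterpart of the role that the Nash product plays in the positive divisible problems of Bogomolnaia et al. [8].

We use several established techniques. The reduction to a common order of the items is due to Bouveret and Lemaître [23]. First-fit decreasing for agents with different costs comes from [15]. Lowering guesses of unknown shares is used in, e.g., [6, 13]. Weight functions are a standard tool in bin packing and covering.

## 3 Formal preliminaries

There are agents $[n]$ and indivisible items $[m]$. Agent $a$ has utility $u_a(o)\in\mathbb R$ for item $o$, and $u_a(S)=\sum_{o\in S}u_a(o)$. We let
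$$u_a^+(S)=\sum_{o\in S}\max\{u_a(o),0\},\qquad u_a^-(S)=\sum_{o\in S}\max\{-u_a(o),0\}.$$
An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $[m]$ into possibly empty bundles.

**Maximin shares.** For $K\ge1$, let
$$\mu_a^K=\max_{Q}\ \min_{j\in[n]}\ \big(u_a^+(Q_j)-K\,u_a^-(Q_j)\big),$$
where $Q$ ranges over all allocations. We have $\mu_a^K\ge0$ exactly when $u_a^+([m])\ge K u_a^-([m])$.

The *share at rate $K$* is $s_a^K=\mu_a^K$ if $\mu_a^K\ge0$, and $s_a^K=\mu_a^K/K$ otherwise. Thus, $s_a^1$ is the usual maximin share. If the utilities of agent $a$ are all non-negative or all non-positive, then $s_a^K=s_a^1$ for every $K$.

**Definition 1 (MMS$_K$).** *Let $0\le\alpha\le1\le\beta$. An allocation $A$ is $(\alpha,\beta)$-MMS$_K$ if $u_a(A_a)\ge\alpha s_a^K$ whenever $s_a^K\ge0$, and $u_a(A_a)\ge\beta s_a^K$ whenever $s_a^K<0$.*

With only non-negative utilities, this is the usual $\alpha$-MMS. With only non-positive utilities, it is the usual $\beta$-MMS.

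**Envy-freeness up to one item.** Let $A_a^+$ and $A_a^-$ contain the items of $A_a$ for which $a$ has positive and negative utility, respectively.

**Definition 2 (EF1 [3], EF1$^3$ [2]).** *An allocation $A$ is EF1 if, whenever $u_a(A_a)<u_a(A_b)$, some $o\in A_a\cup A_b$ satisfies $u_a(A_a\setminus\{o\})\ge u_a(A_b\setminus\{o\})$. It is EF1$^3$ if $A$, $A^+$ and $A^-$ are all EF1.*

**Pareto-optimality.**

**Definition 3 (PO).** *An allocation is PO if no allocation makes some agent better off and no agent worse off.*

Pareto-improvements preserve Definition 1. Hence, whenever an $(\alpha,\beta)$-MMS$_K$ allocation exists, one that is also PO exists.

## 4 Further motivation

One might try to divide the goods and the bads separately. This can lose efficiency, because an agent may be glad to take a bad in return for a good.

**Proposition 1.** *With 2 agents, 2 goods and 2 bads, there may be no allocation that is EF1$^3$ and PO.*

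*Proof.* Agent 1 has utility $2$ for each good and $-1$ for each bad. Agent 2 has utility $1$ for each good and $-2$ for each bad. By EF1 for $A^+$ and $A^-$, each agent must get one good and one bad. The utilities are then $(1,-1)$. Giving all items to agent 1 yields $(2,0)$. $\square$

Separate division also fails for shares, however large the rate is.

**Example 1.** Let $K$ be a positive integer. There are $2K$ identical agents, $6K$ goods of utility $1$ and one bad of utility $-4$. Putting the bad with $4K+1$ goods shows that $s_a^K\ge1$. However, EF1 or MMS for the goods gives everyone three goods. The agent with the bad then has utility $-1$. $\square$

A reduction must therefore spend some goods on bads. The agents may disagree on how many goods can be spared, and some may be unable to spare any.

## 5 General additive utilities

**Theorem 1.** *Let $r\ge2$ be an integer, $K=2(r+1)^2$ and $2/r\le\alpha\le1\le\beta$. Suppose that, for at most $n$ agents, $\alpha$-MMS allocations always exist with non-negative additive utilities and $\beta$-MMS allocations always exist with negative additive utilities. Then every problem with $n$ agents and general additive utilities has a PO allocation that is*
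$$\big(\alpha-2/r,\ (1+1/r)\beta\big)\text{-MMS}_K.$$

We first simplify the problem. Call it *sorted* if its items form a list of goods and a list of bads such that, for each agent $a$:

- the *values* $v_a(o)=u_a(o)$ of the goods are non-negative and non-increasing;
- the *costs* $c_a(o)=-u_a(o)$ of the bads are positive and non-increasing.

For a set $S$, we write $v_a(S)$ for the value of its goods and $c_a(S)$ for the cost of its bads. The words *first*, *later* and *prefix* refer to these lists.

**Lemma 1.** *Finding an $(\alpha,\beta)$-MMS$_K$ allocation reduces in polynomial time to the same task in a sorted problem with the same agents.*

*Proof.* Define a new problem in which each agent's utility for item $j$ is her $j$th largest original utility. The shares do not change. Given an allocation of the new problem, let the owners of $1,\dots,m$ pick, in this order, a best remaining original item. The $j$th pick is worth at least the picker's $j$th largest utility, so nobody loses.

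In the new problem, the items with non-negative utility for some agent form a prefix. Call them goods, and replace all negative utilities for them by zero. Call the other items bads, and list them in reverse order. This problem is sorted, and no share has decreased.

Given an allocation of the sorted problem, move each good whose owner had negative utility for it to an agent who had non-negative utility for it. Each agent then obtains, without the replacement by zero, at least her utility in the sorted problem. $\square$

We next distinguish three cases. If some shares are positive, we allocate all items to the agents with positive shares and give the others nothing. If the largest share is zero, an agent with this share takes all items, and everyone has non-negative utility. Otherwise, all shares are negative. We begin with this last case.

### 5.1 Case for negative shares

Let $G$ be the set of all goods. We spend it on the costliest bads.

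**Lemma 2.** *Under the assumptions of Theorem 1, in a sorted problem with only negative shares, Algorithm 1 gives each agent $a$ utility at least $(1+1/r)\beta s_a^K$.*

> **Algorithm 1** (reduction to bads)
>
> 1. Let $Z$ be the longest prefix of the bads such that $c_a(Z)\le v_a(G)$ for some agent $a$. Give $G\cup Z$ to such an agent.
> 2. Divide the other bads among all $n$ agents by a $\beta$-MMS allocation.

*Proof.* Step 1 gives nobody negative utility. Fix an agent, omit her index and scale her utilities so that $s^K=-1$. She has a partition $Q$ with $c(Q_j)\le1+v(Q_j)/K$ for each $j$. It suffices to partition the bads outside $Z$ into $n$ bundles of cost at most $1+1/r$.

Call $Q_j$ *overfull* if $c(Q_j)>1+1/r$. Such a bundle satisfies
$$v(Q_j)\ge K\,(c(Q_j)-1)\ge \frac{K}{r+1}\,c(Q_j)\ge3c(Q_j).$$
Let $D$ be the total cost of the overfull bundles. Then $v(G)\ge3D$. Let $U$ contain their bads outside $Z$. If $U$ is empty, we are done.

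Otherwise, let $x$ be the first bad outside $Z$. Either $x$ lies in an overfull bundle, or $c(x)\le1+1/r<D$. In both cases $c(x)\le D$. By the maximality of $Z$, we get $c(Z)>v(G)-c(x)\ge2D$.

Regard each bad of $Z$ outside the overfull bundles as a *slot* whose size is its cost. The slots have total size
$$c(Z)-(D-c(U))>D+c(U)\ge2c(U),$$
and each slot can hold any single bad of $U$.

Put the bads of $U$ into the slots in list order, moving to a new slot whenever the current bad does not fit. A slot that we leave contains a bad at least as costly as the current one, so it is more than half full. Hence, we never run out of slots. Replacing each slot by its content, and emptying the overfull bundles, gives the required partition. $\square$

### 5.2 Case for positive shares

Spending goods on a bad is safe for agents who find the bad costly, since their shares already set aside many goods for it. It may be unsafe for agents who find the bad cheap. Algorithm 2 lets each of the latter take some cheap bads and join a queue. Before any goods are spent, each agent in the queue either leaves with a good enough bundle, or turns out to need only the total value of the remaining goods.

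In Lemma 3, $n$ denotes the number of participating agents. Each has a *target* $\tau_a>0$, and we scale her utilities so that $\tau_a=1$. Call her *valid* if her target is at most her original share. By merging bundles if necessary, a valid agent has a partition $Q$ into $n$ bundles with
$$v_a(Q_j)\ge1+Kc_a(Q_j)\quad\text{for each }j.\tag{1}$$

**Lemma 3.** *Under the assumptions of Theorem 1, Algorithm 2 can fail only when no remaining agent is valid. If it does not fail, it allocates all items and gives each valid agent utility at least $\alpha-2/r$.*

> **Algorithm 2** (reduction to goods)
>
> Initially, all agents are *fresh* and the queue is empty. While some bad and at least two agents remain, apply the first applicable rule. The rules refer only to remaining agents and items. Let $g$ be the first good, if there is one, and $b$ the first bad.
>
> 1. Suppose that $v_a(g)-c_a(b)\ge1$ for some $a$. Let $Z$ be the longest prefix of bads with $v_a(g)-c_a(Z)\ge1$ for some $a$. Such an agent takes $\{g\}\cup Z$ and leaves. If she is in the queue, delete her from it.
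> 2. Suppose that $c_a(b)\le1/r$ for some fresh $a$. Let $Z$ be the longest prefix of bads with $c_a(Z)\le1/r$ for some fresh $a$. Such an agent takes $Z$, ceases to be fresh and joins the end of the queue.
> 3. Suppose that the queue is not empty. Delete its first agent from it. If the first $r$ goods (all goods, if fewer remain) are worth at least $1$ to her, she takes them and leaves. Otherwise, she stays and becomes *settled*.
> 4. Let $P$ be the shortest prefix of goods with $v_a(P)\ge c_a(b)$ for some $a$. Fail if there is none. Let $Z$ be the longest prefix of bads with $v_a(P)\ge c_a(Z)$ for some $a$. Such an agent takes $P\cup Z$ and stays, with her status unchanged.
>
> If bads remain after the loop, the last agent takes all remaining items. Otherwise, divide the remaining goods among the remaining agents by an $\alpha$-MMS allocation.

*Proof.* Each step removes a bad or shortens the queue, and each agent joins the queue at most once. Thus, there are at most $m+n$ steps.

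An agent loses at most $1/r$ through Rule 2 and nothing through Rule 4. Hence, an agent who leaves has utility at least $1-1/r$. Now fix a valid agent who has not left, and omit her index. Let $n'$ be the current number of remaining agents.

*Step 1: bounds for single steps.* If a bad remains after a non-empty prefix $Z$ is removed, then that bad costs at most $c(Z)$. In this situation, the maximality of $Z$ gives
$$\begin{aligned}
v(g)&<1+2c(Z)&&\text{in Rule 1},\\
c(Z)&>1/(2r)&&\text{in Rule 2, if our agent is fresh before the step},\\
v(P)&<2c(Z)&&\text{in Rule 4}.
\end{aligned}\tag{2}$$

Whenever Rule 1 is not applicable, each remaining good is worth less than $1+c(b)$. This has two consequences. First, if an agent takes $Z$ in Rule 2 and later takes goods $S$ in Rule 3, then
$$v(S)<r\,(1+c(Z)).\tag{3}$$
Second, in Rule 4, the set $P$ without its last good is worth less than $c(b)$. Therefore,
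$$v(P)<1+2c(b).\tag{4}$$

*Step 2: the total value.* We claim that, as long as bads remain, the set $R$ of remaining items satisfies
$$v(R)\ge n'+Kc(R).\tag{5}$$
This holds initially by (1). We show that the goods removed in each step are worth at most $1$ per leaving agent plus $K$ times the cost of some removed bads, where no bad is charged twice.

For Rules 1 and 4, we charge $Z$ and use (2). Suppose that another agent leaves by Rule 3 with goods $S$. If our agent is settled, then $v(S)<1$. Otherwise, our agent is fresh or is behind the leaving agent in the queue. In both cases, she was fresh when the leaving agent took her set $Z$ in Rule 2. By (2) and (3),
$$v(S)<r(2r+1)\,c(Z)\le Kc(Z),$$
and we charge this set $Z$. This proves (5).

By (5), Rule 4 cannot fail while our agent remains. If she is the last agent and bads remain, then $R$ gives her utility at least $1$. We may therefore assume that the loop ends with no bads.

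*Step 3: our agent is settled at the end.* We first extend (5) past the last step, which uses Rule 1, 2 or 4. Rule 1 removes one agent and a good worth less than $1$. Rule 2 removes no goods. For Rule 4, let $Z_0$ be the set that our agent took in Rule 2. It has not been charged, and $c(Z_0)>1/(2r)$. By (4), $v(P)<2r\,c(Z_0)+2c(b)$, so we can charge $Z_0$ and $b$. The remaining goods are thus worth at least $n'$.

Any $r$ or fewer of these goods are together worth less than $1$. Fill bundles in list order, closing a bundle once it is worth at least $1-1/r$. A closed bundle either has at most $r$ goods, or its last good is worth less than $1/r$. In both cases it is worth less than $1$. Hence, we can close $n'$ bundles. The final utility of our agent is at least $\alpha(1-1/r)-1/r\ge\alpha-2/r$.

*Step 4: our agent is fresh or in the queue at the end.* We show that the remaining goods contain $n'$ disjoint bundles worth at least $1$ each. Her final utility is then at least $\alpha-1/r$.

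Rules 1 and 2 preserve the existence of such bundles, since they remove at most one good per leaving agent. If no other rule is ever used, we are done by (1).

Otherwise, consider the last step that uses Rule 3 or 4. After an application of Rule 3, Rules 1 and 2 are still not applicable. Hence, Rule 3 is repeated until the queue is empty, and every agent in the queue leaves or becomes settled. Rule 4 is used only with an empty queue. It follows that our agent is fresh at the step under consideration.

Let $b^*$ be the first remaining bad at the start of this step. Then $c(b^*)>1/r$, and each good remaining at that time is worth less than $1+c(b^*)$. Let $Y$ be the prefix of the original list of bads that ends with $b^*$. Each of its bads costs more than $1/r$. Let $W$ be the set of goods removed up to and including this step.

By (2), (3) and (4), the goods removed in one of these steps are worth at most $(r+2)c(Z)$, $r(r+1)c(Z)$ or $(r+2)c(b)$ for Rules 1, 3 and 4, respectively. The sets of bads in these bounds are disjoint subsets of $Y$. Therefore,
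$$v(W)\le r(r+1)\,c(Y).\tag{6}$$

We now repair the partition $Q$. Dissolve the bundles that meet $Y$, and put their goods outside $W$ into a pool. Let $W'$ contain the goods of $W$ in dissolved bundles, and let $W''=W\setminus W'$. By (1), the pool is worth at least $Kc(Y)-v(W')$. We make two kinds of replacement, each by a minimal sufficient subset of the pool.

- Replace each $o\in W''$ by goods worth at least $v(o)$. As $W$ is a prefix, no good in the pool is worth more than $o$. So this uses value at most $2v(o)$.
- Replace each dissolved bundle by goods worth at least $1$. This uses value less than $2+c(b^*)\le(2r+1)c(b^*)$.

There are at most $|Y|$ dissolved bundles, and $|Y|\,c(b^*)\le c(Y)$. By (6),
$$v(W')+2v(W'')+(2r+1)c(Y)\le\big(2r(r+1)+2r+1\big)c(Y)<Kc(Y).$$
Thus, the pool suffices. After the step under consideration, the remaining goods contain $n$ disjoint bundles worth at least $1$ each. Only Rules 1 and 2 follow, which completes the proof. $\square$

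*Proof of Theorem 1.* Apply Lemma 1. If all shares are negative, use Lemma 2. If some are positive, use Lemma 3 for the agents with positive shares, taking their shares as targets. The remaining case was treated after Lemma 1. Finally, apply Pareto-improvements in the original problem until none is left. $\square$

For additive utilities and any number of agents, $7/9$-MMS allocations of goods exist [17], and so do $13/11$-MMS allocations of bads [16]. Let $\alpha^*\ge7/9$ be the supremum of the ratios that can always be achieved for goods. Let $\beta^*\le13/11$ be the corresponding infimum for bads.

**Corollary 1.** *For each $\varepsilon\in(0,1/2)$, there is a rate $K=O(1/\varepsilon^2)$ such that every problem with additive utilities has an $(\alpha^*-\varepsilon,\beta^*+\varepsilon)$-MMS$_K$ and PO allocation. No rate permits a first ratio above $\alpha^*$ or a second ratio below $\beta^*$.*

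The last statement holds because the rate has no effect with only goods or only bads.

The reduction is also efficient, even though shares are NP-hard to compute.

**Corollary 2.** *Suppose that the utilities are integers and that the allocations assumed in Theorem 1 can be computed in polynomial time. Then a $\big((1-1/r)(\alpha-2/r),\,(1+1/r)\beta\big)$-MMS$_K$ allocation, not necessarily PO, can be computed in time polynomial in $r$ and the input size.*

*Proof.* Apply Lemma 1 and let $E_a=v_a([m])-Kc_a([m])$. If every $E_a$ is negative, run Algorithm 1, which does not use the shares.

Otherwise, run Algorithm 2 for the agents with $E_a>0$, with targets $\tau_a=E_a\ge\mu_a^K$. If it fails, or gives some agent less than $(\alpha-2/r)\tau_a$, then Lemma 3 identifies an agent who is not valid. Multiply her target by $1-1/r$ and restart.

This maintains $\tau_a>(1-1/r)\mu_a^K$. If a target falls to $1-1/r$ or below, then the integer $\mu_a^K$ is at most zero, and we drop that agent. If no participant is left, give all items to an agent with $E_a\ge0$. Each target is lowered $O(r\log(2E_a))$ times. $\square$

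## 6 A small exchange rate

The rate in Theorem 1 is large when $r$ is large. A direct construction gives weaker ratios at rate $3$.

**Theorem 2.** *With general additive utilities, a $(2/3,3/2)$-MMS$_3$ and PO allocation exists.*

As in Section 5, it suffices to treat sorted problems in which all participating agents have negative shares, or all have positive shares. Lemmas 4 and 5 cover these two cases.

### 6.1 Case for negative shares

Scale each share to $-1$, so that each agent $a$ has a partition with $c_a(Q_j)\le1+v_a(Q_j)/3$. She *accepts* a set $S$ if $c_a(S)-v_a(S)\le3/2$.

**Lemma 4.** *Algorithm 3 allocates all items.*

> **Algorithm 3** (first-fit decreasing)
>
> Build $n$ bundles in turn. The first starts with all goods, and the others start empty. Scan the remaining bads in order, adding each one if some remaining agent accepts the result. A remaining agent who accepts the final bundle takes it and leaves.

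*Proof.* Suppose that a bad is left. Use the utilities of the last agent, and let $y$ be the cost of this bad. Ignore all later bads, both in her partition $Q$ and in the bundles $B_1,\dots,B_n$. For each $j$, we have
$$c(B_j)+y>3/2+v(B_j).$$

If $y\le1/2$, the total cost exceeds $n+v(G)$, which contradicts the existence of $Q$.

If $y>3/2$, each $Q_j$ with a bad has $v(Q_j)\ge3(c(Q_j)-1)\ge c(Q_j)$. The total cost is then at most $v(G)$, which contradicts the inequality for $B_1$.

Finally, let $1/2<y\le3/2$. Call a bad of cost $x$ *big* if $x>3/2-y$. As $x\ge y$, this implies $x>3/4$. Give a big bad the weight $\max\{1,2x/3\}\le4x/3$, and any other bad the weight $\max\{1/2,2x/3\}\le x$.

If $c(Q_j)\ge3/2$, then $Q_j$ weighs at most $4c(Q_j)/3\le2c(Q_j)-1$. Otherwise, it contains at most one bad, or two bads that are not big. In all cases, it weighs at most
$$\max\{1,2c(Q_j)-1\}\le1+2v(Q_j)/3.$$
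The total weight is therefore at most $n+2v(G)/3$.

However, each of $B_2,\dots,B_n$ contains a big bad or two bads, and so weighs at least $1$. Together with the bad that is left, $B_1$ weighs at least $\frac23(c(B_1)+y)>1+2v(G)/3$. This is a contradiction. $\square$

### 6.2 Case for positive shares

Scale each share to $1$, so that each of the $n$ participating agents has a partition into $n$ bundles with $v_a(Q_j)-3c_a(Q_j)\ge1$. She now *accepts* $S$ if $v_a(S)-c_a(S)\ge2/3$. A set is *acceptable* if some remaining agent accepts it.

**Lemma 5.** *Before each round of Algorithm 4, and after its last round, every remaining agent accepts the set of all remaining items. Hence, the algorithm is well defined and each agent accepts her bundle.*

> **Algorithm 4** (fewest goods)
>
> While at least two agents remain, build a bundle from the remaining items.
>
> 1. Let $X$ contain the first bad, or be empty if no bad remains. Let $k$ be least such that $X$ with the first $k$ goods is acceptable.
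> 2. If $k=1$, take $X$ and the first good. Otherwise, take $X$, the first $k-2$ goods and two further goods $p,q$, with $p$ before $q$, so that the bundle is acceptable. Choose $p$ as late as possible, and then $q$ as late as possible.
> 3. Add the next bad for as long as the result is acceptable. An agent who accepts the bundle takes it and leaves.
>
> The last agent takes all remaining items.

*Proof.* Suppose that, after at most $n-1$ rounds, some remaining agent does not accept the remaining set $R$. We use her utilities throughout.

For a bundle $B$ built by the algorithm, let $T=2/3+c(X)$, and let $t_1\ge t_2\ge\cdots$ be the values of the goods available in its round. By the choice of $k$,
$$t_1+\dots+t_{k-1}<T.\tag{7}$$
If bads remain after this round, Step 3 gives
$$v(B)<2/3+2c(B).\tag{8}$$

The quantity $v-3c$ sums to at least $n$ over all bundles and $R$. It is below $2/3$ for $R$ and for each bundle satisfying (8). Hence, $R$ contains no bad.

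Call a bundle *plain* if it contains no bad. By (7), a plain bundle with $k\ge3$ is worth less than $1$. Also, any bundle with $k\ge2$ has $v(B)<2T$, and so $v(B)-3c(B)<4/3$. At least one of the following must therefore hold:

- **(I)** Some plain bundle with $k=2$ is worth more than $1$.
- **(II)** Some bundle with $k=1$, after which no bads remain, contains a good worth more than $1$.

Indeed, otherwise $v-3c$ is below $4/3$ for the last bundle with bads, below $2/3$ for $R$ and at most $1$ for every other bundle. The sum would be below $n$.

We define weights under which each $Q_j$ weighs at least $1$, each built bundle weighs at most $1$, and $R$ weighs less than $1$. This gives a contradiction.

*The weights.* If (I) holds, let $\{p^*,q^*\}$ be the last such bundle and $\lambda=v(p^*)\in(1/2,2/3)$. Otherwise, let $\lambda=1/2$. Put $\theta=1/(2-2\lambda)$ and
$$f(x)=\begin{cases}\min\{\theta x,\,1/2\}&\text{if }x\le\lambda,\\ \min\{1-\theta(1-x),\,1\}&\text{if }x\ge\lambda.\end{cases}$$
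This function is non-decreasing and satisfies $f(x)+f(1-x)=1$ on $[0,1]$. Moreover, $f(x)\ge x$ for $x\le1/2$, and $f(x)\le x$ for $x\ge1/2$.

Call a bundle *heavy* if $k\ge2$ and $T>1$. If there is a heavy bundle, let $h$ be the value $t_{k-1}$ for the last one, and *mark* its first bad and all earlier bads. Otherwise, let $h$ be the largest value of a good and mark nothing. Put $L=\max\{h,2\lambda\}$. By (7), each marked bad costs more than $\max\{1/3,h-2/3\}\ge L-1$.

A good of value $x$ weighs $\max\{f(x),x/L\}$. This equals $f(x)$ for $x\le L$ and $x/L$ for $x\ge L$. A marked bad of cost $x$ weighs $1-(1+3x)/L<0$. Other bads weigh zero.

*The bundles $Q_j$.* If $Q_j$ has $d\ge1$ marked bads of total cost $C$, it weighs at least
$$\frac{1+3C}{L}+d-\frac{d+3C}{L}\ge1.$$
Otherwise, we use only that its goods are worth at least $1$. The claim is immediate if all of them are worth at most $1/2$, if two are worth more than $1/2$, or if one is worth at least $1$. In the remaining case, one has value $x\in(1/2,1)$, and the others weigh at least $\min\{\theta(1-x),1/2\}=1-f(x)$.

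We finish by considering four kinds of built bundle $B$.

*Case 1: $k=1$.* If the good is worth at most $L$, then $B$ weighs at most $1$. Otherwise, $B$ precedes the last heavy bundle. Its $d$ bads are marked, so $d(L-1)\le c(B)$. By (8), its weight is
$$\frac{v(B)-3c(B)+d(L-1)}{L}<\frac{2}{3L}<1.$$

*Case 2: $B$ is heavy.* Its first bad weighs $1-(3T-1)/L$. It suffices to show that its goods weigh at most $(3T-1)/L$. Note that $t_{k-1}\ge h$.

If $L=h$, then (7) shows that the goods weigh less than $2T/L\le(3T-1)/L$.

If $L>h$, then $L=2\lambda<4/3$. Also, (I) holds, since otherwise (II) would give $h>1=2\lambda$. Thus, $p^*$ is still available after this round, and $t_{k-1}\ge\lambda$. Each good worth at least $1/2$ weighs at most its value. If $v(q)\le\lambda$, the goods weigh less than $T+1/2$ by (7). If $v(q)>\lambda$, then $q$ could not be replaced by $p^*$ in Step 2. The other goods of $B$ are then worth less than $T-\lambda$, so all its goods weigh less than $2T-1$. Both bounds are at most $\frac34(3T-1)$ because $T>1$.

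*Case 3: $k\ge2$, $T\le1$ and $B$ is not plain.* All available goods are worth less than $1$ by (7). Hence, (II) fails and (I) holds. Our agent accepts $X\cup\{p^*,q^*\}$, so $k=2$ and $v(p)\le\lambda$. Each of the two goods weighs at most $1/2$.

*Case 4: $k\ge2$ and $B$ is plain.* We treat $R$ along with these bundles. If (I) fails, their weights equal their values, and we are done. Suppose that (I) holds. For bundles up to and including $\{p^*,q^*\}$, the argument of Case 3 shows that $k=2$ and $v(p)\le\lambda$.

Each later bundle is worth at most $1$, and $v(R)<2/3$. When $\{p^*,q^*\}$ was chosen, no good between $p^*$ and $q^*$ was available. Such a good would form an acceptable pair with $q^*$, because $v(q^*)>1-\lambda>1/3$. Further, each available good after $q^*$ was worth less than $2/3-\lambda$. So every good left is worth at least $\lambda$ or less than $2/3-\lambda$.

Let $S$ be one of the later bundles or $R$. It contains at most one good worth at least $\lambda$. If it contains one, it weighs $1-\theta(1-v(S))\le1$, with strict inequality for $R$. If it contains none, then
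$$v(S)<2/3+(2/3-\lambda)\le2(1-\lambda),$$
and it weighs $\theta v(S)<1$. $\square$

## 7 Non-negative manna

We return to envy-based fairness. Call an allocation *non-negative* if it gives each agent non-negative utility. One exists, for example, whenever some agent has non-negative utility for the set of all items. This holds in Proposition 1, so EF1$^3$ and PO remain incompatible in this domain. However, EF1 and PO can be combined.

The proof extends the Nash welfare argument of Caragiannis et al. [10]. It groups bads with a minimal set of goods, an idea used by Aziz et al. [4]. The additional observation is that, in a PO allocation, minimality for the owner suffices for all other agents.

**Theorem 3.** *Suppose that the utilities are additive and a non-negative allocation exists. Among such allocations, let $A$ maximise first the number of agents with positive utility, and then the product of their utilities. Then $A$ is EF1 and PO.*

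*Proof.* A Pareto-improvement would be non-negative and would increase this number or this product. Hence, $A$ is PO.

Suppose that agent $a$ envies agent $b$. We split $A_b$ into *pieces*. If $A_b^-$ is not empty, one piece $S_0$ consists of $A_b^-$ and a minimal subset of $A_b^+$ such that $u_b(S_0)\ge0$. Every other item is a piece by itself. Agent $b$ has non-negative utility for each piece.

Call a piece *liked* if $a$ has positive utility for it. Let $U$ be her total utility for the liked pieces, so that $U\ge u_a(A_b)>0$. By PO, agent $b$ also has positive utility for each liked piece. Choose a liked piece $S$ minimising $u_b(S)/u_a(S)$. Then
$$\frac{u_b(S)}{u_a(S)}\le\frac{u_b(A_b)}{U}.\tag{9}$$

We claim that $U\le u_a(A_a)+u_a(S)$. This is clear if $S$ is the only liked piece. Otherwise, moving $S$ to $a$ leaves both agents with positive utility. By the choice of $A$, we have $u_a(A_a)>0$ and
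$$\big(u_a(A_a)+u_a(S)\big)\big(u_b(A_b)-u_b(S)\big)\le u_a(A_a)\,u_b(A_b).$$
This says that $u_b(A_b)\,u_a(S)\le u_b(S)\big(u_a(A_a)+u_a(S)\big)$. The claim follows by (9).

It remains to find $o\in S$ with $u_a(o)\ge u_a(S)$. This is trivial if $S$ is a single item. If $S=S_0$, take any $o\in S_0\cap A_b^+$. By minimality, $u_b(S_0\setminus\{o\})<0$. Hence, $u_a(S_0\setminus\{o\})<0$, since otherwise moving this set to $a$ would be a Pareto-improvement. So $u_a(o)>u_a(S_0)$.

In both cases, $u_a(A_b\setminus\{o\})\le U-u_a(S)\le u_a(A_a)$. $\square$

## 8 Conclusions

For additive utilities, maximin guarantees for goods and for bads extend to mixed manna once the share is evaluated at a constant exchange rate. As the rate grows, the achievable ratios converge to the optimal ones for the two parts. Table 1 collects the results.

| Property | Additive problems | Exists? |
|---|---|---|
| $(\alpha^*-\varepsilon,\beta^*+\varepsilon)$-MMS$_K$ & PO, $K=O(1/\varepsilon^2)$ | all | yes (Thm 1, Cor 1) |
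| $(2/3,3/2)$-MMS$_3$ & PO | all | yes (Thm 2) |
| $(\alpha,\beta)$-MMS$_1$ with $\alpha>0$ | all | not always [18] |
| EF1 & PO | with a non-negative allocation | yes (Thm 3) |
| EF1$^3$ & PO | even with a non-negative allocation | not always (Prop 1) |

*Table 1. Summary of results.*

We do not know whether the rate must grow as $\varepsilon$ tends to zero, or which is the smallest rate that permits constant ratios. Our results with PO are existence results. Theorem 3 makes no claim about problems without a non-negative allocation, and we have not shown that EF1 and the share guarantees can hold in the same allocation.
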